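\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.3cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\Uc}{\mathcal{U}_{ad}^{c}}
\newcommand{\Ud}{\mathcal{U}_{ad}^{d,i}}
\newcommand{\tX}{\widetilde{X}}
\newcommand{\tL}{\widetilde{\Lambda}}

\begin{document}

\title{A Short Proof of the Zhang--Li $\epsilon$-Nash Theorem\\
for Linear Quadratic Stochastic Recursive Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Zhang and Li studied a game of $N$ identical agents with linear
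forward-backward stochastic dynamics and controls in a closed convex set. Each
agent pays a quadratic cost for its control and for the distance between its
state and the population average. The coefficients are deterministic and
bounded, the state weights are nonnegative, and the control weight is uniformly
positive. We give a short proof of their theorem that the decentralized
strategies form an open-loop $\epsilon$-Nash equilibrium, including the unique
solvability of the system that defines these strategies. The interaction in the
dynamics cancels exactly from the costs. Solvability then reduces to a
projection in a Hilbert space, and the equilibrium property to completing a
square. The proof improves $\epsilon=O(N^{-1/2})$ to $O(N^{-1})$, and to
$O(N^{-2})$ if the deviating agent observes only its own noise. A scalar
example attains both orders.
\end{abstract}

\section{Introduction}\label{sec:intro}

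In a large-population game, an exact Nash equilibrium generally requires every
agent to observe all the others. Mean-field game theory \cite{HMC,LL} looks
instead for decentralized strategies, which use only an agent's own noise and
quantities computed in advance. They are justified by showing that no agent can
save more than a small amount $\epsilon(N)$ by deviating.

When the agents have recursive utilities, the state has a component that solves
a backward stochastic differential equation (BSDE); see \cite{PP,DE,KPQ} for
the background and \cite{HWX} for linear-quadratic (LQ) games of this kind. A
convex constraint on the controls adds a further difficulty, because the
consistency condition becomes a nonlinear forward-backward system containing a
projection; see \cite{HHL,HHN} for forward states. Zhang and Li \cite{ZL}
combined the two features. Their main result \cite[Theorem 5]{ZL} says that the
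strategies given by the consistency condition system form an $\epsilon$-Nash
equilibrium, and their proof gives $\epsilon=O(N^{-1/2})$. It rests on the
unique solvability of that system \cite[Theorem 2]{ZL}.

The only proof of this result known to us is the original one, which follows
Hu, Huang and Li \cite{HHL}. It obtains solvability by the continuation method
\cite{HP}. Seven lemmas then estimate the states and costs of the $N$ agents and
compare them with their limits, first without and then with a deviating agent.
Recently Z.~Huang \cite{ZH} proved well-posedness for mean-field games with
forward-backward states and more general costs, also by continuation. His
theorem concerns unconstrained controls and assumes that the interaction in the
dynamics is small, so it does not cover this model.

The contribution of this paper is a direct proof of both theorems under the
assumptions of \cite{ZL}, recalled as (A1) and (A2) below. It needs no
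continuation, no convergence estimate for the states, and no a priori bound on
the deviating control. It covers all centralized open-loop deviations, as the
definition of equilibrium in \cite{ZL} requires; the argument written there
treats decentralized ones. We rely on two features of the model: the agents
have the same coefficients, and their costs involve the states only through the
differences from the average. The proof has three steps.

\medskip
\textit{Step 1.} The interaction adds the same process to the state of every
agent. It therefore disappears when the average, or in the limit the
expectation, is subtracted (Lemma \ref{lem:cancel}).

\textit{Step 2.} One application of It\^o's formula (Lemma \ref{lem:dual})
turns the consistency condition into a variational inequality for the control.
By Step 1, this inequality describes the projection of a point onto a closed
convex set, so it has exactly one solution (Theorem \ref{th:wp}).

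\textit{Step 3.} We expand the $N$-agent cost of a deviation, insert the same
inequality, and complete a square. What remains is the variance of a weighted
sum of $N$ independent terms with weights of order $1/N$ (Theorem
\ref{th:main}).
\medskip

The individual tools are known. Separating a state into its mean and its
fluctuation is standard in LQ mean-field control \cite{Yong}, and Lemma
\ref{lem:dual} is the usual duality computation behind the maximum principle
\cite{Bis,Peng}, also used in \cite{ZL}. That some mean-field equilibria solve
a single minimization problem goes back to \cite{LL}; see \cite{Gra} for LQ
models. We refer to \cite{FJC,ANV} for convex analysis on the space of
controls, and to \cite{Mey} for equilibria as solutions of monotone variational
inequalities in that space. The projection argument of Step 2 is the symmetric
case of Stampacchia's theorem \cite[Theorem 5.6]{Bre}. The order $1/N$ was
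obtained by M.~Huang and Yang \cite{HY} for unconstrained forward LQ games,
using Riccati equations; see also \cite{Liu} for an entropy-regularized model.
What we add is the observation that, after Step 1, these elementary tools
suffice for the constrained recursive game.

Section \ref{sec:prelim} describes the game and the consistency condition.
Section \ref{sec:main} proves the equilibrium property. Appendix \ref{app:wp}
proves unique solvability, and Appendix \ref{app:proj} contains the facts
needed about projections.

\section{Preliminaries}\label{sec:prelim}

Fix $T>0$ and $N\ge2$, and let $W^1,\dots,W^N$ be independent real Brownian
motions. Let $\FF$ be their augmented filtration and $\FF^i$ that of $W^i$
alone. We write $L^2_{\FF}$ for the $\FF$-progressively measurable processes
$v$ with $\E\int_0^T|v_t|^2\dd t<\infty$, of the dimension required by the
context, and define $L^2_{\FF^i}$ in the same way. For a process $X$, the symbol
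$\E X$ denotes the function $t\mapsto\E X_t$. A superscript $(N)$ denotes an
average over the agents, as in $x^{(N)}=\frac1N\sum_jx^j$. Time arguments are
usually omitted.

Let $\Gamma\subset\R^m$ be nonempty, closed and convex. The centralized and the
decentralized admissible controls are
\[
\Uc=\{u\in L^2_{\FF}:u\in\Gamma\text{ a.e.}\},\qquad
\Ud=\{u\in L^2_{\FF^i}:u\in\Gamma\text{ a.e.}\}.
\]
These sets are nonempty and convex. They are closed because $L^2$ convergence
implies a.e.\ convergence along a subsequence. Agent $i$ chooses $u^i\in\Uc$,
and its state $X^i=(x^i,y^i)$, with values in $\R^n\times\R^n$, satisfies
\begin{equation}\label{eq:state}
\left\{\begin{aligned}
\dd x^i&=(Ax^i+Bu^i+Fx^{(N)}+b)\,\dd t+(Du^i+\sigma)\,\dd W^i,\\
\dd y^i&=-(Mx^i+Uy^i+Hx^{(N)}+Vy^{(N)}+Ku^i+f)\,\dd t
        +\textstyle\sum_jz^{ij}\,\dd W^j,\\
x^i_0&=\mathsf{x},\qquad y^i_T=\Phi x^i_T .
\end{aligned}\right.
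\end{equation}
For pairs $X=(x,y)$ and $X'=(x',y')$ of continuous processes with square
integrable suprema, and for $u,v\in L^2_{\FF}$, put
\begin{align*}
[X,X']&=\E\Big[\int_0^T\big(\langle Qx,x'\rangle+\langle Ly,y'\rangle\big)\dd t
+\langle Gx_T,x'_T\rangle\Big],& \|X\|^2&=[X,X],\\
(u,v)_R&=\E\int_0^T\langle Ru,v\rangle\,\dd t,& \|u\|_R^2&=(u,u)_R .
\end{align*}
With $u_{-i}=(u^j)_{j\ne i}$, the cost of agent $i$ is
\begin{equation}\label{eq:cost}
\cJ_i(u^i,u_{-i})=\tfrac12\|X^i-X^{(N)}\|^2+\tfrac12\|u^i\|_R^2 .
\end{equation}
All data are deterministic, and the following assumptions hold throughout.

\begin{description}
\item[(A1)] The functions $A,F,M,U,H,V:[0,T]\to\R^{n\times n}$,
$B,D,K:[0,T]\to\R^{n\times m}$ and $b,\sigma,f:[0,T]\to\R^n$ are bounded and
measurable. Moreover $\Phi\in\R^{n\times n}$ and $\mathsf{x}\in\R^n$.
\item[(A2)] The matrices $Q_t,L_t,G\in\R^{n\times n}$ are symmetric and
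nonnegative, and $R_t\in\R^{m\times m}$ is symmetric and positive definite. The
functions $Q,L,R,R^{-1}$ are bounded and measurable.
\end{description}
In \cite{ZL} it is also assumed that $A,F,M,U,H,V$ are symmetric and that
$G>0$. We need neither. By (A2), $\|\cdot\|$ is a seminorm and $\|\cdot\|_R$ is
equivalent to the usual $L^2$ norm.

We use the following standard result on linear equations \cite{PP,KPQ,YZ}. Work
in the augmented filtration of a finite-dimensional Brownian motion $W$. Let
$C$ be a bounded measurable deterministic matrix function, let $g,g'$ be square
integrable progressively measurable processes, and let $x_0$ and a square
integrable terminal value $y_T$ be given. Then each of the equations
\begin{equation}\label{eq:linear}
\dd x=(Cx+g)\,\dd t+g'\,\dd W,\qquad\qquad \dd y=-(Cy+g)\,\dd t+z\,\dd W
\end{equation}
has a unique square integrable adapted solution, $x$ and $(y,z)$ respectively.
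The processes $x,y$ are continuous, and $\E\sup_t|x_t|^2$ and $\E\sup_t|y_t|^2$
are at most a constant times the sum of the squared $L^2$ norms of the data. In
particular \eqref{eq:state} has a unique solution: solve first for
$(x^1,\dots,x^N)$ and then for $(y^1,\dots,y^N)$.

\begin{remark}\label{rem:mart}
In \cite{ZL} the martingale term of $y^i$ is written $z^i\dd W^i$. In general
all the Brownian motions are needed. For instance, if $n=1$, $H=\sigma=1$ and
the other data in \eqref{eq:state} vanish, then $y^i_t=(T-t)W_t^{(N)}$. A
solution of the form written in \cite{ZL}, when there is one, solves
\eqref{eq:state} with $z^{ij}=0$ for $j\neq i$, so our results apply to it.
\end{remark}

\textbf{Problem (CC).} Find $(u^1,\dots,u^N)$ such that each $u^i$ minimizes
$\cJ_i(\,\cdot\,,u_{-i})$ over $\Uc$.

\medskip
The approximate solution proposed in \cite{ZL} is defined by the
\emph{consistency condition system}. For agent $i$ it consists of the state
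equations
\begin{equation}\label{eq:cc1}
\left\{\begin{aligned}
\dd x&=(Ax+Bu+F\E x+b)\,\dd t+(Du+\sigma)\,\dd W^i,& x_0&=\mathsf{x},\\
\dd y&=-(Mx+Uy+H\E x+V\E y+Ku+f)\,\dd t+z\,\dd W^i,& y_T&=\Phi x_T,
\end{aligned}\right.
\end{equation}
the adjoint equations, in which $\tilde x=x-\E x$ and $\tilde y=y-\E y$,
\begin{equation}\label{eq:cc2}
\left\{\begin{aligned}
\dd p&=(U^\top p-L\tilde y)\,\dd t,& p_0&=0,\\
\dd q&=(-M^\top p-A^\top q+Q\tilde x)\,\dd t+k\,\dd W^i,&
q_T&=\Phi^\top p_T-G\tilde x_T,
\end{aligned}\right.
\end{equation}
and the relation
\begin{equation}\label{eq:cc3}
u=\mathbf{P}_\Gamma[R^{-1}h],\qquad\text{where}\quad
h=B^\top q+K^\top p+D^\top k .
\end{equation}
At time $t$, $\mathbf{P}_\Gamma$ is the projection onto $\Gamma$ for the inner
product $\langle R_t\,\cdot,\cdot\rangle$. The control \eqref{eq:cc3} is
denoted by $\varphi(p,q,k)$ in \cite{ZL}.

\begin{theorem}\label{th:wp}
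Under \emph{(A1)} and \emph{(A2)}, the system \eqref{eq:cc1}--\eqref{eq:cc3}
has exactly one solution $(x,y,z,p,q,k)$ in $L^2_{\FF^i}$. It satisfies
$\E p=\E q=0$, and its control $u$ belongs to $\Ud$.
\end{theorem}

The proof is in Appendix \ref{app:wp}.

\section{Main result}\label{sec:main}

Let $\bar u^i$ be the control and $\tX^i=(\tilde x,\tilde y)$ the centered
state that Theorem \ref{th:wp} assigns to agent $i$. We may solve the system on
Wiener space and then substitute the path $W^i$. By uniqueness,
$(\bar u^i,\tX^i)$ is therefore a measurable functional of $W^i$, and this
functional depends on neither $i$ nor $N$. Thus $C_0:=\|\tX^i\|^2$ is a finite
constant independent of $i$ and $N$. Since the $\tX^i$ are independent and
centered,
\begin{equation}\label{eq:orth}
[\tX^i,\tX^j]=C_0\,\delta_{ij}.
\end{equation}

\begin{definition}
Controls $u^1,\dots,u^N\in\Uc$, given for each $N$, form an
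\emph{$\epsilon$-Nash equilibrium} of Problem (CC) if there are numbers
$\epsilon(N)\to0$ such that
$\cJ_i(u^i,u_{-i})\le\cJ_i(w,u_{-i})+\epsilon(N)$ for all $i$ and all
$w\in\Uc$.
\end{definition}

\begin{theorem}\label{th:main}
Under \emph{(A1)} and \emph{(A2)}, $(\bar u^1,\dots,\bar u^N)$ is an
$\epsilon$-Nash equilibrium of Problem \emph{(CC)}. More precisely, for
$N\ge2$, $1\le i\le N$ and $w\in\Uc$,
\[
\cJ_i(\bar u^i,\bar u_{-i})\le\cJ_i(w,\bar u_{-i})+\frac{5C_0}{2N}.
\]
If $w\in\Ud$, the last term can be replaced by $9C_0/(2N^2)$.
\end{theorem}

We need two lemmas. They concern linear equations with given controls and do
not use Theorem \ref{th:wp}. For $u\in L^2_{\FF}$, let $S_iu=(\xi,\eta)$ be the
state that agent $i$ would have without interaction:
\begin{equation}\label{eq:free}
\left\{\begin{aligned}
\dd\xi&=(A\xi+Bu+b)\,\dd t+(Du+\sigma)\,\dd W^i,&\xi_0&=\mathsf{x},\\
\dd\eta&=-(M\xi+U\eta+Ku+f)\,\dd t+\textstyle\sum_j\zeta^j\,\dd W^j,&
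\eta_T&=\Phi\xi_T .
\end{aligned}\right.
\end{equation}
Then $S_i(u+v)=S_iu+\Lambda_iv$, where the linear map $\Lambda_i$ is defined by
\eqref{eq:free} with $\mathsf{x},b,\sigma,f$ replaced by zero. If $u$ is
$\FF^i$-adapted, we can solve \eqref{eq:free} in $\FF^i$. By uniqueness, $S_iu$
and $\Lambda_iu$ are then $\FF^i$-adapted, and $\zeta^j=0$ for $j\ne i$.

\begin{lemma}\label{lem:cancel}
\emph{(a)} For any $u^1,\dots,u^N\in L^2_{\FF}$, the solution of
\eqref{eq:state} satisfies
\[
X^i-X^{(N)}=S_iu^i-\frac1N\sum_{j=1}^NS_ju^j .
\]
\emph{(b)} For any $u\in L^2_{\FF^i}$, the equations \eqref{eq:cc1} have a
unique solution in $L^2_{\FF^i}$, and $X=(x,y)$ satisfies
\[
X-\E X=\tX(u):=S_iu-\E S_iu .
\]
\end{lemma}

\begin{proof}
For $\phi=(\phi^1,\phi^2)\in L^2_{\FF}$, let $\Theta\phi=(\xi,\eta)$ solve
\[
\dd\xi=(A\xi+F\phi^1)\,\dd t,\qquad
\dd\eta=-(M\xi+U\eta+H\phi^1+V\phi^2)\,\dd t+\textstyle\sum_j\zeta^j\,\dd W^j,
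\]
with $\xi_0=0$ and $\eta_T=\Phi\xi_T$. By linearity and uniqueness,
\eqref{eq:state} gives $X^i=S_iu^i+\Theta X^{(N)}$. The last term does not
depend on $i$, which proves (a).

If $\phi$ is deterministic, so is $\Theta\phi$, since the equations can be
solved with $\zeta=0$. Hence \eqref{eq:cc1} is equivalent to $X=S_iu+\psi$,
where $\psi=\Theta(\E X)$ is deterministic. With $\mu=\E S_iu$, the condition
on $\psi$ is $\psi=\Theta(\mu+\psi)$, that is,
\begin{align*}
\dot\psi^1&=(A+F)\psi^1+F\mu^1,&\psi^1_0&=0,\\
-\dot\psi^2&=(M+H)\psi^1+(U+V)\psi^2+H\mu^1+V\mu^2,&\psi^2_T&=\Phi\psi^1_T .
\end{align*}
These linear ordinary differential equations have exactly one solution, found
by solving them in order. Finally, $\psi$ cancels from $X-\E X$.
\end{proof}

For a given $u\in L^2_{\FF^i}$ we can now solve \eqref{eq:cc1}, then the
equation for $p$, and then the equation for $(q,k)$, each uniquely in $\FF^i$.
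Write $h(u)=B^\top q+K^\top p+D^\top k\in L^2_{\FF^i}$ for the resulting
process. In the next lemma, $v$ may depend on all the Brownian motions.

\begin{lemma}\label{lem:dual}
For $u\in L^2_{\FF^i}$ and $v\in L^2_{\FF}$,
\[
[\tX(u),\Lambda_iv]=-\E\int_0^T\langle h(u),v\rangle\,\dd t .
\]
\end{lemma}

\begin{proof}
Write $\tX(u)=(\tilde x,\tilde y)$ and $\Lambda_iv=(\xi,\eta)$. By It\^o's
formula, up to stochastic integrals,
\begin{align*}
\dd\langle q,\xi\rangle&=\big(-\langle p,M\xi\rangle+\langle Q\tilde x,\xi\rangle
 +\langle B^\top q+D^\top k,v\rangle\big)\dd t,\\
\dd\langle p,\eta\rangle&=\big(-\langle p,M\xi\rangle-\langle L\tilde y,\eta\rangle
 -\langle K^\top p,v\rangle\big)\dd t .
\end{align*}
Each omitted integrand is the product of a process with square integrable
supremum and a process in $L^2_{\FF}$. By the Cauchy--Schwarz and
Burkholder--Davis--Gundy inequalities, the stochastic integrals are
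martingales. The difference $\langle q,\xi\rangle-\langle p,\eta\rangle$ equals
$0$ at time $0$ and $-\langle G\tilde x_T,\xi_T\rangle$ at time $T$. Subtracting
the two lines, integrating and taking expectations gives the claim.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:main}]
Let $w\in\Uc$, $v=w-\bar u^i$ and $\Delta=\frac{N-1}N\Lambda_iv$. The processes
$S_j\bar u^j$ have the same law, and so the same mean. By Lemma
\ref{lem:cancel}, the controls $(w,\bar u_{-i})$ therefore give
\[
X^i-X^{(N)}=\tX^i-\tX^{(N)}+\Delta .
\]
Expanding the two squares in \eqref{eq:cost}, we get
\begin{equation}\label{eq:expand}
\cJ_i(w,\bar u_{-i})-\cJ_i(\bar u^i,\bar u_{-i})
=[\tX^i-\tX^{(N)},\Delta]+\tfrac12\|\Delta\|^2+(\bar u^i,v)_R+\tfrac12\|v\|_R^2 .
\end{equation}
Since $w$ takes values in $\Gamma$, the projection \eqref{eq:cc3} satisfies
$\langle R\bar u^i-h(\bar u^i),v\rangle\ge0$ a.e.\ (Theorem \ref{th:proj}).
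Integrating and using Lemma \ref{lem:dual},
\begin{equation}\label{eq:first}
(\bar u^i,v)_R\ge-[\tX^i,\Lambda_iv]=-\frac N{N-1}[\tX^i,\Delta].
\end{equation}
Put $\rho=\tX^{(N)}+\frac1{N-1}\tX^i$. Then \eqref{eq:expand} and
\eqref{eq:first} give
\begin{equation}\label{eq:square}
\cJ_i(w,\bar u_{-i})-\cJ_i(\bar u^i,\bar u_{-i})
\ \ge\ \tfrac12\|\Delta\|^2-[\rho,\Delta]\ \ge\ -\tfrac12\|\rho\|^2 ,
\end{equation}
where the last step is $\|\Delta-\rho\|^2\ge0$. By \eqref{eq:orth},
\[
\|\rho\|^2=C_0\Big(\frac1N+\frac2{N(N-1)}+\frac1{(N-1)^2}\Big)\le\frac{5C_0}N .
\]
This proves the first bound.

If $w\in\Ud$, then $\Delta$ is $\FF^i$-adapted, so $[\tX^j,\Delta]=0$ for
$j\neq i$ by independence. In \eqref{eq:square} we may then replace $\rho$ by
$(\frac1N+\frac1{N-1})\tX^i$, whose squared seminorm is at most $9C_0/N^2$.
\end{proof}

\begin{remark}
Neither order can be improved under (A1) and (A2). Take $n=m=T=1$,
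$\Gamma=\R$, $B=\sigma=R=G=1$, and all other data zero. The consistency system
is solved by
\[
\bar u^i_t=q_t=-\int_0^t\frac{\dd W^i_s}{2-s},\qquad x_t=-(2-t)q_t,\qquad
y=z=p=0 .
\]
The $\bar u^j$ are independent centered martingales, with
$c:=\|\bar u^j\|_R^2=\ln2-\frac12>0$. For every $j$ and every $v\in L^2_{\FF}$,
\[
[\tX^j,\Lambda_iv]=-\E\Big[\bar u^j_1\int_0^1v\,\dd t\Big]=-(\bar u^j,v)_R,
\qquad \|\Lambda_iv\|\le\|v\|_R .
\]
In particular \eqref{eq:first} is an equality, and the change of cost
\eqref{eq:expand} is at most $\|v\|_R^2+(r,v)_R$, where
$r=\frac{N-1}N\bar u^{(N)}+\frac1N\bar u^i$. The choice $v=-r/2$ lowers the
cost by at least $\|r\|_R^2/4\ge c/(16N)$. The coefficient of $\bar u^i$ in $r$
is $\lambda=(2N-1)/N^2\ge1/N$, and the decentralized choice
$v=-\lambda\bar u^i/2$ lowers the cost by at least
$\lambda^2c/4\ge c/(4N^2)$.
\end{remark}

\appendix

\section{Proof of Theorem \ref{th:wp}}\label{app:wp}

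By Proposition \ref{prop:proj}, the control of any solution belongs to $\Ud$.
We saw before Lemma \ref{lem:dual} that a control determines a unique solution
of \eqref{eq:cc1}--\eqref{eq:cc2}. The solutions of
\eqref{eq:cc1}--\eqref{eq:cc3} thus correspond one-to-one to the controls
$u\in\Ud$ with $u=\mathbf{P}_\Gamma[R^{-1}h(u)]$. By Proposition
\ref{prop:proj} and Lemma \ref{lem:dual}, this equation is equivalent to
\begin{equation}\label{eq:vi}
(u,w-u)_R+[\tX(u),\Lambda_i(w-u)]\ge0\qquad\text{for all }w\in\Ud .
\end{equation}

Put $\tL v=\Lambda_iv-\E\Lambda_iv$, so that $\tX(u)=\tX(0)+\tL u$. Since
$\tX(u)$ is centered and the weights are deterministic, we may replace
$\Lambda_i$ by $\tL$ in \eqref{eq:vi}. The bounds for \eqref{eq:linear} show
that $\|\tL v\|$ is at most a constant times $\|v\|_R$. Hence
\[
a(u,v)=(u,v)_R+[\tL u,\tL v]
\]
is an inner product on $L^2_{\FF^i}$ whose norm is equivalent to the usual one,
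and $v\mapsto[\tX(0),\tL v]$ is a bounded linear functional. By the Riesz
representation theorem, this functional equals $-a(g,\cdot)$ for some
$g\in L^2_{\FF^i}$. So \eqref{eq:vi} reads
\[
a(u-g,w-u)\ge0\qquad\text{for all }w\in\Ud .
\]
By Theorem \ref{th:proj}, exactly one $u\in\Ud$ satisfies this condition, namely
the projection of $g$ onto $\Ud$ for the inner product $a$. This proves
existence and uniqueness.

Finally, take expectations in \eqref{eq:cc2}. The function $\E p$ solves a
homogeneous linear equation with zero initial value, so $\E p=0$. Then $\E q$
solves a homogeneous linear equation with zero terminal value, so $\E q=0$.
\hfill$\Box$

\section{Properties of projection}\label{app:proj}

We use the projection theorem in the following form \cite[Theorem 5.2]{Bre}.

\begin{theorem}\label{th:proj}
Let $\mathcal{C}$ be a nonempty closed convex subset of a real Hilbert space
with inner product $(\cdot,\cdot)$. Every point $g$ of the space has a unique
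nearest point in $\mathcal{C}$. It is the only $u\in\mathcal{C}$ such that
$(u-g,w-u)\ge0$ for all $w\in\mathcal{C}$.
\end{theorem}

\begin{proposition}\label{prop:proj}
Let $h\in L^2_{\FF^i}$. Then $\mathbf{P}_\Gamma[R^{-1}h]$ belongs to $\Ud$, and
it is the only $u\in\Ud$ such that
\begin{equation}\label{eq:intproj}
\E\int_0^T\langle Ru-h,w-u\rangle\,\dd t\ge0\qquad\text{for all }w\in\Ud .
\end{equation}
\end{proposition}

\begin{proof}
First let $R$ be a fixed positive definite matrix and $h$ a fixed vector. The
projection $u$ of $R^{-1}h$ satisfies $\langle Ru-h,\gamma-u\rangle\ge0$ for all
$\gamma\in\Gamma$. Let $u'$ correspond in the same way to $(R',h')$. Testing the
two inequalities with $u'$ and $u$ respectively and adding them gives
$\langle R(u-u'),u-u'\rangle\le\langle h-h'+(R'-R)u',u-u'\rangle$. Therefore
\[
|u-u'|\le|R^{-1}|\,\big(|h-h'|+|R-R'|\,|u'|\big).
\]
So $u$ is a continuous function of $(R,h)$. Taking $R'=R$ and $h'=R\gamma$ for a
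fixed $\gamma\in\Gamma$, we also get $|u-\gamma|\le|R^{-1}|\,|h-R\gamma|$.

It follows that the process $\mathbf{P}_\Gamma[R^{-1}h]$ is
$\FF^i$-progressively measurable and square integrable. Integrating the
pointwise inequality shows that it satisfies \eqref{eq:intproj}. Uniqueness is
Theorem \ref{th:proj} for the point $R^{-1}h$, the set $\Ud$ and the inner
product $(\cdot,\cdot)_R$.
\end{proof}

\end{document}
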